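\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclarePairedDelimiter{\abs}{\vert}{\vert}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Spann}{span}

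\title{Adjoint-free calculation of operator norms\\ beyond the Lanczos rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many evaluations of a linear map $A\colon\RR^d\to\RR^m$ suffice to
compute its operator norm if the adjoint is unavailable and only a constant
number of vectors can be stored. Bresch, Lorenz, Schneppe and Winkler proved
that exact line searches in uniformly random directions converge almost surely.
We construct directions, under the same restrictions and without tuning
parameters, for which convergence is still almost sure and relative error
$\varepsilon$ is reached after $\tO(d+d\sqrt{\omega/\varepsilon})$ evaluations
in expectation. Here $\omega\le1$ is an effective width of the spectrum, and
$\varepsilon$ under the root may be replaced by the relative spectral gap. Up to
logarithms, this contains the spectral bounds that follow from the Lanczos
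method, accelerated coordinate descent and accelerated variance reduction, and
for some spectra it is smaller than all three by a power of $d$.
\end{abstract}

\section{Introduction}

This paper is about the cost of computing $\norm{A}$ for a linear map
$A\colon\RR^d\to\RR^m$ under three restrictions formulated by Bresch, Lorenz,
Schneppe and Winkler~\cite{BLSW}. The map is a black box $v\mapsto Av$ with no
routine for $A^*$. The storage is $\bigO(\max(m,d))$. And the method has to keep
improving its output for as long as it runs. Their main
theorem~\cite[Thm.~2.19]{BLSW} states that a random search meeting these
restrictions produces unit vectors $v^k$ with $\norm{Av^k}\to\norm{A}$ almost
surely, and that the $v^k$ converge if the largest singular value is simple. We
keep the restrictions, the exact line search and both conclusions, and we change
the search directions to obtain an accelerated global rate.

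\subsection{Motivation}

Stepsize rules for first order methods involve $\norm{A}$. In computed
tomography the available back-projector is often not the adjoint of the forward
projector, and a power iteration built from the two can give a wrong
value~\cite[Sec.~1.1]{BLSW}. Evaluations of $A$ are expensive there, so their
number is our measure of cost.

\paragraph{The price of an adjoint.}
One product with $M\coloneqq A^*A$ can be assembled from $d+1$ evaluations
without storing a matrix, since
\begin{equation}\label{eq:product}
  My=\sum_{i=1}^d\scp{Ae_i}{Ay}\,e_i .
\end{equation}
The Lanczos method needs $\bigO(\varepsilon^{-1/2}\log d)$ such products for
relative error $\varepsilon$~\cite{KW}. Hence
$\bigO(d\,\varepsilon^{-1/2}\log d)$ evaluations is the benchmark to beat.

\paragraph{The effective width.}
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M$ and let
$\bar\lambda$ be their mean. We assume $\lambda_1>\lambda_d$ throughout, since
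otherwise every unit vector attains the norm. The error bound of the Lanczos
method is proportional to the width $\lambda_1-\lambda_d$. In our bounds this
role is taken by the \emph{effective width} $W$, the unique positive solution of
\begin{equation}\label{eq:W}
  W=\Psi(W),\qquad
  \Psi(t)\coloneqq\frac1d\sum_{j=1}^d
  \frac{(\lambda_j-\bar\lambda)^2}{t+\lambda_1-\lambda_j}.
\end{equation}
It is at most the standard deviation of the eigenvalues and can be much smaller.
We put $\omega\coloneqq W/\lambda_1\le1$. We write $\Gamma$ for the distance
from $\lambda_1$ to the next distinct eigenvalue and
$\gamma\coloneqq\Gamma/\lambda_1$.

\subsection{Related work}\label{sec:related}

The paper~\cite{BLSW} gives a sublinear rate for the residual of the eigenvalue
equation and leaves the rate of $\norm{A}-\norm{Av^k}$ open. Its method was
extended to generalized Rayleigh quotients in~\cite{BMSS}. For simple
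$\lambda_1$, Bresch and Melnyk~\cite{BM} proved linear convergence in
expectation. Their local contraction factor is about
$1-\Gamma/((d-1)(\lambda_1-\lambda_d))$, while their bound on the time to reach
the local regime is exponential in $d$.

Faster methods follow from eigensolvers designed for other cost models. The
shift-and-invert method of Wang, Wang, Garber and Srebro~\cite{WWGS} takes
$\tO(\sum_i\sqrt{(\lambda_1-M_{ii})/\Gamma})$ accelerated coordinate steps, each
of which can be done with one evaluation $Ae_i$. The accelerated variance
reduced method of Garber et al.~\cite{GHJ} can be run with the columns $Ae_i$ as
data, and its cost depends on the stable rank
$\sr(A)\coloneqq\sum_j\lambda_j/\lambda_1$. Translated to our setting, for
simple $\lambda_1$ and the least favorable eigenbasis, these methods and the
Lanczos method use $\tO(d+d\sqrt{\omega'/\gamma})$ evaluations with the
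following $\omega'$.
\begin{center}
\begin{tabular}{ccc}
\toprule
Lanczos~\cite{KW} & coordinate descent~\cite{WWGS} & variance reduction~\cite{GHJ}\\
\midrule
$(\lambda_1-\lambda_d)/\lambda_1$ & $(\lambda_1-\bar\lambda)/\lambda_1$
 & $\sqrt{\sr(A)/d}$\\
\bottomrule
\end{tabular}
\end{center}
These are the closest results we know of. For the limits of methods without
adjoints see~\cite{HHT}.

Several of our ingredients are known. The inner loop is an iteration of Oja
type~\cite{Oja}, with variance reduction as in~\cite{Shamir,GHJ} and averaging
as in~\cite{PJ}. The outer loop uses Nesterov's momentum~\cite{Nesterov} and its
usual Lyapunov functions. Momentum was combined with stochastic power iterations
in~\cite{XHD} and used to leave saddle points in~\cite{JNJ}. Sums that
resemble~\eqref{eq:W} occur in the statistical error of Oja's
method~\cite{LWLZ}.

\subsection{Contribution}

Our results are the following.
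\begin{itemize}
\item We give a method without parameters that uses evaluations of $A$, linear
combinations and inner products, and stores $\bigO(1)$ vectors. It satisfies the
conclusions of~\cite[Thm.~2.19]{BLSW} from every starting vector
(Theorem~\ref{thm:as}).
\item Our main result, Theorem~\ref{thm:main}, bounds the expected number of
evaluations until $\norm{Av^k}^2\ge(1-\varepsilon)\norm{A}^2$ by
\[
  \tO\Big(d+d\sqrt{\frac{\omega}{\max(\varepsilon,\gamma)}}\Big).
\]
With all logarithms included, the bound never exceeds
$\bigO(d\,\varepsilon^{-1/2}\log d)$.
\item We have $\omega\le2\omega'$ for each $\omega'$ in the table. For a
spectrum with power law decay our bound is $\tO(d)$, whereas the best of the
earlier ones is $\tO(d^{13/12})$ (Section~\ref{sec:examples}).
\end{itemize}
The gain has two sources. A run of $d$ stochastic steps, each of which seems to
need the adjoint, can be executed with a single product~\eqref{eq:product} at
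its end. And the noise of such a run, tracked separately for each eigenvector,
is governed by the function $\Psi$.

\subsection{Notation}

Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $M$. Subscripts of a vector
denote its coordinates $y_j\coloneqq\scp{y}{u_j}$, and superscripts count
iterations. We set
\[
  B\coloneqq M-\bar\lambda I,\quad
  \beta_j\coloneqq\lambda_j-\bar\lambda,\quad
  h_j\coloneqq\lambda_1-\lambda_j,\quad
  \err(y)\coloneqq\lambda_1-\frac{\norm{Ay}^2}{\norm{y}^2}
  =\frac{\sum_jh_jy_j^2}{\norm{y}^2},
\]
and $\err(0)\coloneqq\infty$. The letter $C$ denotes absolute constants,
$X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.
The symbol $\tO$ hides powers of $\log d$, $\log(2/\varepsilon)$ and
$\log(2/\gamma)$, the last one only in bounds that use the gap. For $x$ uniform
on the unit sphere $\sphere^{d-1}$, unit vectors $u,u'$ and $a>0$, we use the
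standard facts
\begin{equation}\label{eq:sphere}
  \EE[xx^*]=\frac Id,\qquad
  \EE\big[\scp{x}{u}^2\scp{x}{u'}^2\big]\le\frac3{d^2},\qquad
  \PP\Big(\abs{\scp{x}{u}}\le\frac a{\sqrt d}\Big)\le a.
\end{equation}
All random directions are drawn independently, and arithmetic is exact.

\section{Accelerated adjoint free calculation of $\norm{A}$}

The method keeps a unit vector $v$. A \emph{line search with $y$} replaces $v$
by a unit vector in $\Spann\{v,y\}$ that maximizes $\norm{A\,\cdot\,}$ and has
nonnegative inner product with $v$. This is the update of~\cite{BLSW}. It costs
one evaluation and leaves an error of at most $\min(\err(v),\err(y))$. We write
$v^k$ for $v$ after $k$ line searches. The vectors $y$ are produced on three
levels:
\begin{enumerate}
\item A \emph{sweep} takes $d$ stochastic steps. In the mean it acts like
$((\lambda_1+t)I-M)^{-1}$, up to constants, where $t>0$ is called the
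\emph{scale}.
\item An \emph{epoch} is a momentum iteration that uses sweeps as a
preconditioner.
\item A \emph{round} divides a budget among epochs of different scales and
lengths, so that $W$ and $\Gamma$ need not be known.
\end{enumerate}

\subsection{Details of the algorithm}

The number $\bar\lambda=\frac1d\sum_i\norm{Ae_i}^2$ is computed once. Given a
shift $\theta$, a scale $t$ and $g\in\RR^d$, let $\eta\coloneqq1/(dt)$ and
$s^0\coloneqq0$, draw $x^0,\dots,x^{d-1}$ uniformly from $\sphere^{d-1}$, and
define the sweep $S(g)$ by
\begin{equation}\label{eq:sweep}
  s^{i+1}\coloneqq s^i+\eta\Big(g+d\scp{x^i}{s^i}Bx^i-(\theta-\bar\lambda)s^i\Big),
  \qquad
  S(g)\coloneqq\frac1d\sum_{i=1}^ds^i .
\end{equation}
Forming all $Bx^i$ by~\eqref{eq:product} would cost about $d^2$ evaluations.
These products can be postponed and merged.

\begin{lemma}\label{lem:cost}
The vector $S(g)$ can be computed with $2d+1$ evaluations of $A$ and $\bigO(1)$
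stored vectors.
\end{lemma}
\begin{proof}
Put $\varrho\coloneqq1-\eta(\theta-\bar\lambda)$. By induction
$s^i=\alpha_ig+B\zeta^i$, where $\alpha_0=0$, $\zeta^0=0$ and
\[
  \alpha_{i+1}=\varrho\alpha_i+\eta,\qquad
  \zeta^{i+1}=\varrho\zeta^i+t^{-1}\scp{x^i}{s^i}x^i .
\]
The vector $s^i$ enters only through
\[
  \scp{x^i}{s^i}=\alpha_i\scp{x^i}{g}+\scp{Ax^i}{A\zeta^i}
  -\bar\lambda\scp{x^i}{\zeta^i}.
\]
So the evaluation $Ax^i$ suffices to update $\alpha_i$, $\zeta^i$ and
$A\zeta^i$. We accumulate the averages $\bar\alpha$ and $\bar\zeta$ and obtain
$S(g)=\bar\alpha g+B\bar\zeta$ from~\eqref{eq:product}.
\end{proof}

\begin{algorithm}[htb]
\caption{Cold or warm epoch of scale $t$ and length $n$}\label{alg:epoch}
\begin{algorithmic}[1]
\State Set $\theta=\norm{Av}^2$. All sweeps of the epoch use this $\theta$ and $t$.
\State Cold epoch: draw $x$ uniformly from $\sphere^{d-1}$, set $w^0=S(Bx)$, $w^{-1}=0$.
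\State Warm epoch: set $w^0=w^{-1}=v$.
\For{$k=0,\dots,n-1$}
  \State $y^k=2w^k-w^{k-1}$
  \State $\hat y^k=y^k+S((M-\theta I)y^k)$
  \State $w^{k+1}=(y^k+\hat y^k)/2$
  \State Do a line search with $\hat y^k$.
\EndFor
\State Do a line search with $\bar y+S((M-\theta I)\bar y)$, where
$\bar y=\frac1n\sum_{k<n}y^k$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Accelerated adjoint free operator norms}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $\bar\lambda$ and start with any unit vector $v=v^0$.
\For{$N=1,2,4,\dots$} \Comment{round with budget $N$}
  \State Draw $x$ uniformly from $\sphere^{d-1}$ and do a line search with $M^Nx$.
  \State Set $\vartheta=\norm{Av}^2$.
  \For{all $i\in\mathbb Z$ with $1+i^2\le N$, in increasing order,}
    \State Set $t_i=2^{-i}\vartheta$ and $N_i=N/(1+i^2)$.
    \State Run cold epochs of scale $t_i$ and lengths $n=1,2,4,\ldots\le N_i$.
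    \For{$j=1,2,\dots$ with $j^22^j\le N_i$}
      \State Run $\lfloor N_i/(j^22^j)\rfloor$ warm epochs of scale $t_i$ and length $2^j$.
    \EndFor
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Cost and storage]\label{rem:cost}
Outside of sweeps, products with $M$ and $B$ are formed by~\eqref{eq:product}.
An epoch of length $n$ therefore takes $\bigO(dn)$ evaluations. Since
$\sum_i(1+i^2)^{-1}$ and $\sum_jj^{-2}$ converge, a round with budget $N$ takes
$\bigO(dN)$ evaluations. Only $\bigO(1)$ vectors in $\RR^d$ and $\RR^m$ are kept
at any time, and the remaining work is $\bigO(m+d)$ operations per evaluation.
\end{remark}

\subsection{Almost sure convergence}

The power steps at the start of a round calibrate the scales $t_i$. They also
give the qualitative convergence result.

\begin{lemma}\label{lem:power}
In a round with budget $N$ we have $\vartheta>0$ almost surely and, whatever
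happened before, $\PP(\vartheta<\lambda_1/2)\le\sqrt d\,2^{-N}$.
\end{lemma}
\begin{proof}
Let $m_l\coloneqq\scp{x}{M^lx}\ge\lambda_1^lx_1^2$, which is positive almost
surely. By the Cauchy--Schwarz inequality $m_{l+1}/m_l$ is nondecreasing in $l$.
As $m_0=1$, this gives
\begin{equation}\label{eq:power}
  \vartheta\ge\frac{m_{2N+1}}{m_{2N}}\ge m_{2N+1}^{1/(2N+1)}
  \ge\lambda_1\abs{x_1}^{2/(2N+1)} .
\end{equation}
Thus $\vartheta<\lambda_1/2$ implies $\abs{x_1}<2^{-N}$, and~\eqref{eq:sphere}
applies.
\end{proof}

\begin{theorem}\label{thm:as}
For every $v^0$, Algorithm~\ref{alg:main} satisfies
$\norm{Av^k}\nearrow\norm{A}$ almost surely. If $\lambda_1$ is simple, then
almost surely $v^k$ converges to $u_1$ or to $-u_1$.
\end{theorem}
\begin{proof}
Line searches do not decrease $\norm{Av}$, and the right-hand side
of~\eqref{eq:power} tends to $\lambda_1$ in probability. This proves the first
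claim. If $\lambda_1$ is simple, then
$1-\scp{v^k}{u_1}^2\le\err(v^k)/\Gamma$, so $\dist(\{\pm u_1\},v^k)\to0$.
Because $\scp{v^{k+1}}{v^k}\ge0$, the sign is eventually constant.
\end{proof}

\subsection{Convergence rates}

We first bound the noise of a sweep. Then we derive a Lyapunov inequality for an
epoch and use it to show that suitable cold and warm epochs reduce the expected
error by a factor of eight. The main theorem follows by adding up the costs.

We condition on the state at the start of an epoch. Let
$\Delta\coloneqq\lambda_1-\theta$ and $\Delta'$ be the values of $\err(v)$
before and after the epoch. If $\Delta=0$, then $\Delta'=0$. Up to
Proposition~\ref{prop:warm} we work under the following assumption.

\begin{assumption}\label{ass}
We have $0<\Delta\le t$ and $W\le\delta t$.
\end{assumption}

Here $\delta\le1/8$ is a small absolute constant, which we decrease finitely
many times. Until it is fixed, no implicit constant depends on it. Since $\Psi$
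is decreasing, $\Psi(t)\le W\le\delta t$. In other words, the weights
\begin{equation}\label{eq:mu}
  \mu_j\coloneqq\frac{\beta_j^2}{d(t+h_j)^2}
  \quad\text{satisfy}\quad
  \sum_j(t+h_j)\mu_j\le\delta t,
  \quad\text{and so}\quad
  \sum_j\mu_j\le\delta .
\end{equation}

\begin{lemma}\label{lem:sweep}
There is a linear map $R$ with $Ru_j=r_ju_j$ and
$\frac1{8(t+h_j)}\le r_j\le\frac9{t+h_j}$ such that, for every $g\in\RR^d$,
\[
  S(g)=Rg+\xi,\qquad \EE\xi=0,\qquad \EE\xi_j^2\lesssim\mu_j\norm{Rg}^2 .
\]
\end{lemma}
\begin{proof}
We first show $h_d\le dt$. The term $j=1$ in~\eqref{eq:mu} gives
$\beta_1\le\sqrt{\delta d}\,t\le dt/2$. If $h_d>dt$, then
$\abs{\beta_d}=h_d-\beta_1>h_d/2$ and $\Psi(t)>h_d/(8d)>t/8$, a contradiction.
So Lemma~\ref{lem:scalar} in the appendix applies to
$\rho_j\coloneqq1+\eta(\Delta-h_j)$.

In coordinates, \eqref{eq:sweep} reads
\[
  s^{i+1}_j=\rho_js^i_j+\eta g_j+\nu^i_j,\qquad
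  \nu^i\coloneqq\eta B\big(d\,x^i(x^i)^*-I\big)s^i .
\]
By~\eqref{eq:sphere} the $\nu^i$ are martingale differences with
$\EE(\nu^i_j)^2\le3\eta^2\beta_j^2K$, where
$K\coloneqq\max_{i\le d}\EE\norm{s^i}^2$. Hence
$\EE s^i_j=\eta\sum_{l<i}\rho_j^lg_j$. This gives $\EE S(g)=Rg$ with the numbers
$r_j$ of Lemma~\ref{lem:scalar}, and $\norm{\EE s^i}\lesssim\norm{Rg}$. By
Lemma~\ref{lem:scalar}(i),
\[
  \EE\norm{s^i-\EE s^i}^2\le3\eta^2K\sum_j\beta_j^2\sum_{l<d}\rho_j^{2l}
  \lesssim\eta K\sum_j\frac{\beta_j^2}{t+h_j}=\frac{\Psi(t)}tK\le\delta K .
\]
For small $\delta$ we conclude that $K\lesssim\norm{Rg}^2$. Finally,
$\xi_j=\frac1d\sum_{l<d}\big(\sum_{i<d-l}\rho_j^i\big)\nu^l_j$, so
\[
  \EE\xi_j^2\lesssim\frac1{d^2}\cdot d\cdot\frac{\eta^2\beta_j^2K}{\eta^2(t+h_j)^2}
  =\mu_jK .\qedhere
\]
\end{proof}

Let $\Phi\coloneqq I+R(M-\theta I)$, with eigenvalues
$\phi_j=1+r_j(\Delta-h_j)$, and put
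\[
  D\coloneqq\frac{\phi_1I-\Phi}{1+\phi_1},\qquad f(y)\coloneqq\scp{y}{Dy}.
\]
By Lemma~\ref{lem:scalar}, $\phi_1\le3$ and the eigenvalues $D_j$ of $D$ satisfy
\begin{equation}\label{eq:D}
  0\le D_j\le\frac34,\qquad D_j\asymp\frac{h_j}{t+h_j},
  \qquad\text{while}\qquad\phi_1-1\asymp\frac\Delta t .
\end{equation}
Since $R(M-\theta I)=(\phi_1-1)I-(1+\phi_1)D$, Lemma~\ref{lem:sweep} shows that
$\hat y\coloneqq y+S((M-\theta I)y)$ has the form
\begin{equation}\label{eq:hat}
  \hat y=\Phi y+\xi,\qquad\EE\xi=0,\qquad
  \EE\xi_j^2\lesssim\mu_j\Big(\norm{Dy}^2+\frac{\Delta^2}{t^2}\norm{y}^2\Big).
\end{equation}
Up to constants, $tf(y)/\norm{y}^2$ is the error of $y$ with each $h_j$ cut off
at $t$. The next lemma says that passing to $\hat y$ removes the cutoff.

\begin{lemma}\label{lem:candidate}
For every $y\neq0$ we have
$\EE\min(\Delta,\err(\hat y))\lesssim tf(y)/\norm{y}^2+\delta\Delta$.
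\end{lemma}
\begin{proof}
Let $\norm{y}=1$. If $\sum_{h_j>t}y_j^2\ge1/2$, then $f(y)\gtrsim1$
by~\eqref{eq:D}, and the claim follows from $\Delta\le t$. Otherwise
Lemma~\ref{lem:scalar}(iii) gives $\norm{\Phi y}^2\ge1/32$ and
$\sum_jh_j\phi_j^2y_j^2\lesssim tf(y)$. If $\norm{\xi}\le1/12$, then
$\norm{\hat y}\ge1/12$, and if not, then $\Delta\le144\,t\norm{\xi}^2$. In both
cases
\[
  \min(\Delta,\err(\hat y))\lesssim tf(y)+\sum_j(t+h_j)\xi_j^2 .
\]
By~\eqref{eq:mu}, \eqref{eq:hat} and $\norm{Dy}^2\le f(y)$, the last sum has
expectation $\lesssim\delta(tf(y)+\Delta)$.
\end{proof}

For the analysis we divide out the growth of the iterates along $u_1$. Put
\[
  \varphi\coloneqq\frac{1+\phi_1}2,\qquad
  z\coloneqq\varphi+\sqrt{\varphi^2-\varphi},\qquad
  b\coloneqq\frac1{2z-1},\qquad\chi\coloneqq1-b .
\]
Then $z^2=\varphi(2z-1)$, $0<b<1$, and $\chi\asymp z-1\asymp\sqrt{\Delta/t}$.
Define
\[
  \tilde w^k\coloneqq z^{-k}w^k,\quad
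  \tilde y^k\coloneqq\varphi z^{-k-1}y^k,\quad
  p^k\coloneqq\tilde w^k-\tilde w^{k-1},\quad
  q^k\coloneqq\tilde w^k-b\tilde w^{k-1}.
\]
Because $(I+\Phi)/2=\varphi(I-D)$, the loop of Algorithm~\ref{alg:epoch} becomes
\begin{equation}\label{eq:rec}
\begin{aligned}
  \tilde y^k&=\tilde w^k+bp^k=b\tilde w^k+q^k,
  &\quad\tilde w^{k+1}&=\tilde y^k-D\tilde y^k+\xi^k,\\
  p^{k+1}&=bp^k-D\tilde y^k+\xi^k,
  &q^{k+1}&=q^k-D\tilde y^k+\xi^k .
\end{aligned}
\end{equation}
Let $\EE_k$ be the expectation given everything drawn up to the computation of
$w^k$. By~\eqref{eq:hat},
\begin{equation}\label{eq:noise}
  \EE_k\xi^k=0,\qquad\EE_k(\xi^k_j)^2\lesssim\mu_jQ_k,\qquad
  Q_k\coloneqq\norm{D\tilde y^k}^2+\chi^4\norm{\tilde y^k}^2 .
\end{equation}
So the rescaled iteration is a damped momentum method for the convex function
$f$, with multiplicative noise.

\begin{lemma}\label{lem:lyapunov}
The quantity $V_k\coloneqq\norm{p^k}^2+\norm{q^k}^2+2f(\tilde w^k)$ satisfies
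\[
  \EE_kV_{k+1}\le V_k-\frac\chi3\Big(\norm{p^k}^2+f(\tilde w^k)+f(\tilde y^k)\Big)
  -\frac12\norm{D\tilde y^k}^2+C\delta Q_k .
\]
\end{lemma}
\begin{proof}
We drop the tildes and the index $k$ of the vectors. For any $c\in\RR^d$,
expanding the squares and using~\eqref{eq:D} gives
\begin{align*}
  \norm{c-Dy}^2+f(y-Dy)&=\norm{c}^2+f(y-c)-f(c)-\norm{Dy}^2+f(Dy)\\
  &\le\norm{c}^2+f(y-c)-f(c)-\tfrac14\norm{Dy}^2 .
\end{align*}
We add the cases $c=bp$, where $y-c=w$, and $c=q$, where $y-c=bw$. The noise is
centered and contributes at most $4\EE_k\norm{\xi}^2\lesssim\delta Q_k$. Hence
\[
  \EE_kV_{k+1}\le V_k-(1-b^2)\big(\norm{p}^2+f(w)\big)-f(q)
  -\tfrac12\norm{Dy}^2+C\delta Q_k .
\]
It remains to use $1\ge1-b^2\ge\chi$ and $f(y)\le2f(w)+2f(q)$.
\end{proof}

As long as $f(y^k)/\norm{y^k}^2$ is not small, $V_k$ decays geometrically. In a
cold epoch this cannot last, because the coordinate $q^k_1$ is a martingale that
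is unlikely to approach zero. The start $S(Bx)$ is chosen so that its component
along $u_1$ outweighs the noise accumulated in that direction.

\begin{proposition}\label{prop:cold}
If $\delta$ is small enough and the absolute constant $C_1\ge1$ is large enough,
then a cold epoch of length $n\ge C_1\sqrt{t/\Delta}\,\log d$ satisfies
$\EE\Delta'\le\Delta/8$.
\end{proposition}
\begin{proof}
Let $a\in(0,1)$, to be chosen at the end; the implicit constants do not depend
on it. Let $\tau$ be the first $k<n$ with $f(y^k)<a\chi^2\norm{y^k}^2$, and
$\tau\coloneqq n$ if there is none.

From $q^k=\chi\tilde y^k+b^2p^k$ we get
$V_k\le2\chi^2\norm{\tilde y^k}^2+3\norm{p^k}^2+2f(\tilde w^k)$. So for $k<\tau$
the bracket in Lemma~\ref{lem:lyapunov} is at least $aV_k/3$, and it is also at
least $a\chi^2\norm{\tilde y^k}^2$. We use the mean of these two bounds. If
$\delta$ is small compared to $a$, we obtain
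\[
  \EE_kV_{k+1}\le\Big(1-\frac{a\chi}{18}\Big)V_k-\frac a{12}Q_k
  \qquad\text{on }\{k<\tau\}.
\]
Put $\mu\coloneqq\sum_j\mu_j\le\delta$. By~\eqref{eq:sphere} we have
$\EE\norm{RBx}^2\lesssim\mu$, so Lemma~\ref{lem:sweep} gives
$\EE V_0\le4\EE\norm{w^0}^2\lesssim\mu$. Since $V_k\ge0$, it follows that
\begin{equation}\label{eq:stopped}
  \EE\big[V_n\mathbf 1_{\tau=n}\big]\lesssim\mu\exp(-a\chi n/18),\qquad
  \EE\sum_{k<\tau}Q_k\lesssim\frac\mu a .
\end{equation}

As $D_1=0$ and $q^0=S(Bx)$, the recursion~\eqref{eq:rec} gives
$q^\tau_1=r_1\beta_1x_1+Z$, where $Z$ is the noise of the initial sweep along
$u_1$ plus $\sum_{k<\tau}\xi^k_1$. These terms are martingale differences, so
Lemma~\ref{lem:sweep}, \eqref{eq:noise} and~\eqref{eq:stopped} give
$\EE Z^2\lesssim\mu_1\delta/a$. By~\eqref{eq:sphere} and $r_1\ge1/(8t)$, we have
$\abs{r_1\beta_1x_1}\ge a\sqrt{\mu_1}/8$ with probability at least $1-a$. Hence
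\[
  \PP\big(\abs{q^\tau_1}<a\sqrt{\mu_1}/16\big)\le a+C\delta/a^3 .
\]
Next, $\sum_jh_j=d\beta_1$ implies
$\sum_j\beta_j^2\le\sum_jh_j^2\le d^2\beta_1^2$, and so $\mu\le d^2\mu_1$. We
apply Markov's inequality to $V_n\ge(q^n_1)^2$ in~\eqref{eq:stopped} and get
\[
  \PP(\tau=n)\le a+\frac{C\delta}{a^3}+\frac{Cd^2}{a^2}\exp(-a\chi n/18).
\]
On $\{\tau<n\}$ the epoch does a line search with $\hat y^\tau$, whose sweep is
drawn after $\tau$ and $y^\tau$ are known. Lemma~\ref{lem:candidate} and
$t\chi^2\asymp\Delta$ therefore give
\[
  \EE\Delta'\le\big(\PP(\tau=n)+C(a+\delta)\big)\Delta .
\]
Since $\chi n\gtrsim C_1\log d$ and $d\ge2$, the factor is at most $1/8$ if we
choose first $a$, then $\delta$, and then $C_1$.
\end{proof}

The length required by Proposition~\ref{prop:cold} grows as the error decreases.
Once the error is below the gap, warm epochs of a fixed length take over.

\begin{proposition}\label{prop:warm}
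If $\delta$ is small enough and $C_1$ is large enough, then a warm epoch with
$n\ge C_1\sqrt{1+t/\Gamma}$ and $\Delta\le\delta t/n^2$ satisfies
$\EE\Delta'\le\Delta/8$.
\end{proposition}
\begin{proof}
Let $v$ denote the vector at the start of the epoch. We have
$n^2\chi^2\lesssim\delta$, so we may assume $n\chi\le1$, and then
$z^n\lesssim1$. From $p^0=(1-z)v$, $q^0=\chi v+bp^0$ and
$f(v)\lesssim\Delta/t$ we get $V_0\lesssim\chi^2$.

Let $V_*\coloneqq\max_{k\le n}\EE V_k$. Since $\tilde w^k=v+p^1+\dots+p^k$, both
$\EE\norm{\tilde w^k}^2$ and $\EE\norm{\tilde y^k}^2$ are $\lesssim1+n^2V_*$.
Summing Lemma~\ref{lem:lyapunov} gives, for small $\delta$ and all $k\le n$,
\[
  \EE V_k+\frac14\sum_{l<k}\EE\norm{D\tilde y^l}^2
  \le V_0+C\delta n\chi^4(1+n^2V_*)\lesssim\chi^2+\delta V_* .
\]
Hence $V_*\lesssim\chi^2$, $\EE\norm{\tilde w^k}^2\lesssim1$ and
$\sum_{k<n}\EE Q_k\lesssim\chi^2$.

In the original variables,
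$w^k-w^{k-1}=z^{k-1}(p^k+(z-1)\tilde w^k)$ has second moment $\lesssim\chi^2$.
It follows that $\EE\norm{\bar y-v}^2\lesssim n^2\chi^2$, and therefore
$\PP(\norm{\bar y}<1/2)\lesssim\delta$. Moreover,
\[
  w^{k+1}-2w^k+w^{k-1}=\tfrac12(\Phi-I)y^k+z^{k+1}\xi^k .
\]
Summing over $k<n$ and using $w^0=w^{-1}$ gives
\[
  \frac n2(\Phi-I)\bar y=w^n-w^{n-1}-\sum_{k<n}z^{k+1}\xi^k,
  \qquad\text{so}\qquad
  \EE\norm{(\Phi-I)\bar y}^2\lesssim\frac{\chi^2}{n^2}.
\]
The hypotheses imply $\Delta\le\Gamma/2$. So whenever $h_j>0$,
\[
  1-\phi_j=r_j(h_j-\Delta)\gtrsim\frac{h_j}{t+h_j}\ge\frac1{1+t/\Gamma}.
\]
With~\eqref{eq:D} this yields
$f(\bar y)\lesssim(1+t/\Gamma)\norm{(\Phi-I)\bar y}^2$. We apply
Lemma~\ref{lem:candidate} to the last line search on the event
$\norm{\bar y}\ge1/2$, and use $\Delta'\le\Delta$ on its complement. The result
is
\[
  \EE\Delta'\lesssim t\,\EE f(\bar y)+\delta\Delta
  \lesssim(C_1^{-2}+\delta)\Delta .\qedhere
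\]
\end{proof}

We now fix $\delta$ and $C_1$ so that both propositions hold. From here on,
implicit constants may depend on them.

\begin{corollary}\label{cor:scale}
Suppose that $W\le\delta t_i$ and $\err(v)\le t_i$ when a round starts the cold
epochs of scale $t_i$. After these epochs, the conditional expectation of
$\err(v)$ is $\lesssim t_i(\log d)^2/N_i^2$.
\end{corollary}
\begin{proof}
Put $\Lambda\coloneqq C_1^2t_i(\log d)^2\ge t_i/8$. The error never increases,
so it stays at most $t_i$. For an epoch of length $n$, either
$\Delta<\Lambda/n^2$ or Proposition~\ref{prop:cold} applies. In both cases
$\EE\Delta'\le\Delta/8+\Lambda/n^2$. By induction over $n=1,2,4,\dots$, the
expected error after the epoch of length $n$ is at most $2\Lambda/n^2$. The last
length exceeds $N_i/2$.
\end{proof}

We can now prove the main theorem. Let $T_\varepsilon$ be the number of
evaluations of $A$ that Algorithm~\ref{alg:main} makes until
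$\norm{Av^k}^2\ge(1-\varepsilon)\norm{A}^2$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every $A$,
every $v^0\in\sphere^{d-1}$ and every $\varepsilon\in(0,1]$.
\begin{enumerate}
\item[(i)] With $L\coloneqq\log_2(2/\max(\omega,\varepsilon))$,
\[
  \EE T_\varepsilon\le C\,d\log d\;L^2\sqrt{L+\frac\omega\varepsilon}\,.
\]
In particular, $\EE T_\varepsilon\lesssim d\,\varepsilon^{-1/2}\log d$.
\item[(ii)] Whatever the multiplicity of $\lambda_1$,
\[
  \EE T_\varepsilon\le C\,d\,\sqrt{1+\frac\omega\gamma}\;
  \log^4\Big(\frac2\gamma\Big)\log\Big(\frac d\varepsilon\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that every round with budget $N\ge N_*\ge1$ ends with
$\err(v)\le\varepsilon\lambda_1$ with probability at least $3/4$, whatever
happened before. Then Remark~\ref{rem:cost} gives
\[
  \EE T_\varepsilon\lesssim dN_*\sum_{l\ge0}2^l4^{-l}\lesssim dN_* .
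\]
So it suffices to find such an $N_*$.

(i) Put $\kappa\coloneqq\max(\omega,\varepsilon)$ and condition on a value
$\vartheta\in[\lambda_1/2,\lambda_1]$. The integers $i$ with
\[
  \kappa\lambda_1/\delta\le2^{-i}\vartheta<2\lambda_1/\delta
\]
form a nonempty range $i_0\le i\le i_1$, and they satisfy $\abs{i}\lesssim L$.
For $N\ge CL^2$ the round visits all of them, with $N_i\gtrsim N/L^2$. We have
$W\le\delta t_i$ in this range, $t_{i_0}\ge\lambda_1$, and
$t_{i_1}\asymp\kappa\lambda_1$.

The error is at most $t_{i_0}$ when scale $t_{i_0}$ begins. If it is at most
$t_i$ when scale $t_i$ begins, then by Corollary~\ref{cor:scale} and Markov's
inequality it exceeds $t_{i+1}=t_i/2$ afterwards with probability
$\lesssim L^4(\log d)^2/N^2$. We sum this over $i_0\le i<i_1$, apply the
corollary once more for $i_1$, and add the probability from
Lemma~\ref{lem:power}. For every $\varepsilon'>0$, after the cold epochs of
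scale $t_{i_1}$,
\begin{equation}\label{eq:round}
  \PP\Big(\vartheta<\frac{\lambda_1}2\ \text{or}\ \err(v)>\varepsilon'\lambda_1\Big)
  \le\frac{\sqrt d}{2^N}
  +C\Big(L+\frac\kappa{\varepsilon'}\Big)\frac{L^4(\log d)^2}{N^2}.
\end{equation}
For $\varepsilon'=\varepsilon$ this is at most $1/4$ as soon as
$N\ge N_*\coloneqq CL^2\sqrt{L+\omega/\varepsilon}\,\log d$, which proves the
first bound. The second follows from
$L^4(L+\omega/\varepsilon)\le2L^5\kappa/\varepsilon\lesssim1/\varepsilon$.

(ii) We repeat the derivation of~\eqref{eq:round} with
$\kappa\coloneqq\max(\omega,\gamma)$ and
$L\coloneqq\log_2(2/\kappa)\le L_\gamma\coloneqq\log_2(2/\gamma)$. Let
$t\coloneqq t_{i_1}$, and let $n=2^j$ be the smallest power of two with
$n\ge C_1\sqrt{1+t/\Gamma}$. Then
\[
  n\asymp\sqrt{1+\omega/\gamma},\qquad1\le j\lesssim L_\gamma,\qquad
  \delta t/n^2\ge c\gamma\lambda_1
\]
for an absolute constant $c>0$. Let
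$N\ge N_*\coloneqq C\sqrt{1+\omega/\gamma}\,L_\gamma^4\log(d/\varepsilon)$ with
$C$ large. By~\eqref{eq:round} with $\varepsilon'=c\gamma$, with probability at
least $7/8$ we have $\vartheta\ge\lambda_1/2$ and $\err(v)\le\delta t/n^2$ when
the warm epochs of scale $t$ begin. On this event
Proposition~\ref{prop:warm} applies to each of those with length $n$, as long as
the error is positive. Their number is
$\lfloor N_{i_1}/(j^2n)\rfloor\ge\log_8(8/\varepsilon)$. They therefore reduce
the conditional expected error to at most $\varepsilon\lambda_1/8$, and Markov's
inequality shows that the round succeeds with probability at least $3/4$.
\end{proof}

\begin{remark}[The logarithmic factors]
The powers of $L$ pay for the search over the scales. Suppose that a single scale
$t\asymp W$ with $W\le\delta t$ is used, starting from $\err(v)\le t$. The proof
of Corollary~\ref{cor:scale} then shows that cold epochs of doubling lengths
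give $\EE\err(v)\lesssim W(d\log d/T)^2$ after $T$ evaluations.
\end{remark}

\section{Examples}\label{sec:examples}

We compare Theorem~\ref{thm:main} with the bounds of
Section~\ref{sec:related}.

\subsection{Bounds for the effective width}

\begin{proposition}\label{prop:width}
Let $\sd(A)\coloneqq(\frac1d\sum_j\beta_j^2)^{1/2}$, and let $\ell$ be the
number of eigenvalues larger than $\lambda_1/2$. Then
\begin{enumerate}
\item[(i)] $W\le\sd(A)\le
\min\big(\frac12(\lambda_1-\lambda_d),\ \lambda_1\sqrt{\sr(A)/d}\,\big)$,
\item[(ii)] $W\le2(\lambda_1-\bar\lambda)$,
\item[(iii)] $\omega\le\sqrt{\ell/d}+\frac2d\sum_j(\lambda_j/\lambda_1)^2
\le\sqrt{\ell/d}+2\sr(A)/d$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) We have $W=\Psi(W)\le\sd(A)^2/W$. A standard deviation is at most half the
range, and $\sd(A)^2\le\frac1d\sum_j\lambda_j^2\le\lambda_1^2\sr(A)/d$.

(ii) We have $\abs{\beta_j}\le\beta_1+h_j$. So if $W\ge\beta_1$, then
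$W=\Psi(W)\le\frac1d\sum_j(\beta_1+h_j)=2\beta_1$.

(iii) Splitting~\eqref{eq:W} at $\lambda_1/2$ gives
$W\le\ell\lambda_1^2/(dW)+2\sd(A)^2/\lambda_1$. Hence
$W\le\lambda_1\sqrt{\ell/d}+2\sd(A)^2/\lambda_1$, and we bound $\sd(A)^2$ as
in~(i).
\end{proof}

Parts (i) and (ii) give $\omega\le2\omega'$ for all three values of $\omega'$.
Part (iii) shows where the gain over $\sqrt{\sr(A)/d}$ comes from: only the
eigenvalues comparable to $\lambda_1$ are counted under the square root.

\subsection{Power law decay}

Let $\lambda_j=(1+(j-1)d^{-1/3})^{-1/2}$. Then
\[
  \gamma\asymp d^{-1/3},\qquad\ell\asymp d^{1/3},\qquad
  \sr(A)\asymp d^{2/3},\qquad\sum_j\lambda_j^2\lesssim d^{1/3}\log d .
\]
Proposition~\ref{prop:width}(iii) gives $\omega\lesssim d^{-1/3}\asymp\gamma$.
For $\varepsilon\le\gamma$, the bounds on the number of evaluations are as
follows, up to logarithms.
\begin{center}
\begin{tabular}{lc}
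\toprule
uniform directions, local rate of~\cite{BM} & $d^{4/3}$\\
Lanczos~\cite{KW}, coordinate descent~\cite{WWGS} & $d^{7/6}$\\
variance reduction~\cite{GHJ} & $d^{13/12}$\\
Theorem~\ref{thm:main}(ii) & $d$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Maps of rank one}

A standard argument shows that the term $d$ cannot be removed, even with
unlimited storage. Let $Av=\scp{u}{v}$ with $u$ uniform on $\sphere^{d-1}$, so
that $\norm{A}=1$ and $\omega\le d^{-1/2}$. Consider any method that outputs a
unit vector $v$ after $T<d$ evaluations. We may assume that its queries are
orthonormal, and we add one more so that their span contains $v$. By rotational
invariance, the answers are distributed like $T+1$ fixed coordinates of $u$.
Hence $\EE\norm{Av}^2\le(T+1)/d$, and of the order of $d$ evaluations are needed
for $\varepsilon\le1/2$. So on the class of maps with
$\omega\le\max(\varepsilon,\gamma)$, Theorem~\ref{thm:main} is optimal up to
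logarithms.

\section{Conclusion and outlook}

Algorithm~\ref{alg:main} obeys the restrictions of~\cite{BLSW} and converges
almost surely. Its cost has the square root dependence on accuracy and gap known
from the Lanczos method, with the width of the spectrum replaced by the
effective width~\eqref{eq:W}.

These rates rely on the new search directions and are not claimed for uniformly
random ones. We have not tracked the constants, studied rounding errors or
tested the method numerically, and we prove no lower bound for the term
$d\sqrt{\omega/\varepsilon}$. It would be interesting to estimate $W$ during the
iteration, which might remove the powers of $L$, and to treat the adjoint
mismatch and generalized Rayleigh quotients in the same way.

\appendix
\section{Appendix}

\begin{lemma}\label{lem:scalar}
Let $d\ge2$, $0<\Delta\le t$, $\eta=1/(dt)$ and $0=h_1\le h_j\le dt$. Define
\[
  \rho_j\coloneqq1+\eta(\Delta-h_j),\qquad
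  r_j\coloneqq\frac\eta d\sum_{i=1}^d\sum_{l=0}^{i-1}\rho_j^l,\qquad
  \phi_j\coloneqq1+r_j(\Delta-h_j).
\]
Then
\begin{enumerate}
\item[(i)] $0\le\rho_j^l\le3$ for $0\le l\le d$, and
$\eta\sum_{l<d}\rho_j^l\le9/(t+h_j)$,
\item[(ii)] $1/(8(t+h_j))\le r_j\le9/(t+h_j)$,
\item[(iii)] $0\le\phi_j\le\min(3,\,14t/(t+h_j))$, and $\phi_j\ge1/4$ if
$h_j\le t$,
\item[(iv)] $h_jr_j\le\phi_1-\phi_j\le3h_jr_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $0\le1-\eta h_j\le\rho_j\le1+1/d$, which gives the first claim and
$\eta\sum_{l<d}\rho_j^l\le3/t$. This suffices if $h_j\le2t$. If $h_j>2t$, the
geometric series gives the bound $1/(h_j-\Delta)\le3/(t+h_j)$.

(ii) The upper bound follows from~(i). For the lower bound write
$r_j=\frac\eta d\sum_{l<d}(d-l)\rho_j^l$ and put
$l_*\coloneqq dt/(2(t+h_j))$. There are more than $l_*$ integers
$l\in[0,l_*]$. Each satisfies $d-l\ge d/2$ and, by Bernoulli's inequality,
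$\rho_j^l\ge1-l\eta h_j\ge1/2$. Hence $r_j\ge\eta l_*/4$.

(iii) Summing the geometric series gives
$\phi_j=\frac1d\sum_{i=1}^d\rho_j^i=t\rho_j\,\eta\sum_{l<d}\rho_j^l$. The first
claim follows from~(i) and $\rho_j\le3/2$. If $h_j\le t$, then
$\rho_j^i\ge(1-1/d)^d\ge1/4$ for $i\le d$.

(iv) Average the identity
$\rho_1^i-\rho_j^i=\eta h_j\sum_{l<i}\rho_j^l\rho_1^{i-1-l}$ over
$i=1,\dots,d$ and use $1\le\rho_1^{i-1-l}\le3$.
\end{proof}

\end{document}
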